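# Sharp Bounds and Inference for Differential Variance over All Monotone Outcome Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Unequal potential outcome variances reveal a heterogeneous treatment effect even when no effect modifier has been measured. Variances depend on the scale of the outcome, however, and that scale is often a convention. We ask how much differential variance survives every increasing transformation of the outcome. For arbitrary distributions, we obtain the exact range of the variance ratio: this nonconvex problem reduces to an isotonic regression and a scalar equation at each cut point. For continuous outcomes, no test can establish that the marginal variances differ on every scale. Prognostic covariates can remove this obstruction without being effect modifiers. We compute the smallest residual variance ratio in a Gaussian model with a hidden modifier, and show that it exceeds one when the average effect is small enough. With $d$ covariate strata, dichotomizations determine the smallest ratio up to the sharp factor $2d$, while exact computation is coNP-hard when $d$ is unrestricted. Finally, we derive a double robust, root-$n$ consistent estimator for ordinal and winsorized outcomes. Its confidence bound needs no correction for the search over scales.

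## 1 Introduction

Most analyses of treatment effect heterogeneity rely on the conditional average treatment effect (CATE), and so depend on having recorded the right effect modifiers. Boileau et al. (2025) avoid this requirement by comparing the potential outcomes' variances. They show that unequal variances refute a *second-moment* homogeneous treatment effect hypothesis, and they develop causal machine learning estimators of the resulting *differential variance* estimands.

Their conclusion concerns one outcome scale. A treatment that doubles every patient's outcome quadruples its variance, yet has a constant effect on its logarithm. The issue is pressing in critical care, the setting of their application. Disability scores have an order but no agreed spacing, and patients need not value all days of survival equally. An investigator who finds a differential variance would therefore like to know whether another scale would erase it.

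The corresponding question about means has a familiar answer: two means are ordered on every scale exactly when they are ordered for every dichotomization. This fails for variances. A difference of variances is an indefinite quadratic form in the scale. Deciding its sign on the cone of increasing functions is a copositivity problem, and such problems are generally intractable.

We solve this one exactly. We then show that evidence of heterogeneity valid on all scales cannot come from the marginal variances of a continuous outcome, but can come from their residual variances given a prognostic covariate.

Section 2 defines the estimands. Section 3 presents the sharp bounds, and Section 4 develops inference. Section 5 gives numerical examples, and Section 6 considers truncated survival times like those of the TTM2 trial. Section 7 discusses earlier work and limitations. Proofs are in the appendix.

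## 2 Problem Formulation

### 2.1 Differential Variance Estimands

Let $W$ denote pre-treatment covariates, $A\in\{0,1\}$ the treatment, and $Y^{(0)},Y^{(1)}$ real potential outcomes with laws $F_0,F_1$. These laws may be discrete, continuous or mixed. A *scale* is a bounded nondecreasing function $h:\mathbb R\to\mathbb R$. For a function $S$ of $W$, define

$$
V_a(h;S)=\mathbb E\big[\mathbb V[h(Y^{(a)})\mid S]\big],\qquad \Lambda_S(h)=\frac{V_1(h;S)}{V_0(h;S)}.
$$

We assume that neither potential outcome is a function of $S$, and we omit $S$ when it is constant. Thus $\Lambda(h)$ is the relative differential variance of Boileau et al. (2025) for the outcome $h(Y)$. They suggest contrasts of residual variances, the case $S=W$, as a topic for future work.

Following their definition, the effect is *second-moment homogeneous on the scale $h$* if $\mathbb E[h(Y^{(1)})-h(Y^{(0)})\mid W]$ is almost surely constant and $V_1(h;W)=V_0(h;W)$.

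Our target is the smallest ratio that any scale can produce:

$$
\underline\Lambda_S=\inf\{\Lambda_S(h): V_0(h;S)>0\}.
$$

The values of $\Lambda_S(h)$ form an interval, since scales can be mixed continuously. Its upper endpoint is the reciprocal of $\underline\Lambda_S$ computed with the arms exchanged, so it suffices to study the lower endpoint. Requiring strict increase does not change the endpoints, as is seen by adding a small multiple of $\arctan$. Neither does allowing unbounded square-integrable scales, as is seen by clipping.

**Proposition 1.** *If the effect is second-moment homogeneous on the scale $h$, then $V_1(h;S)=V_0(h;S)$ for every function $S$ of $W$. Hence, if $\underline\Lambda_S>1$ for some $S$, the effect is not second-moment homogeneous on any strictly increasing scale.*

A *dichotomization* is the indicator of an upper half-line. We write $\kappa_S$ for the infimum of $\Lambda_S(h)$ over dichotomizations with $V_0(h;S)>0$. Clearly $\underline\Lambda_S\le\kappa_S$.

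### 2.2 Causal Identifiability Conditions

We observe $n$ independent copies of $O=(W,A,Y)$. We assume consistency, $Y=Y^{(A)}$; conditional exchangeability, $A\perp Y^{(a)}\mid W$; and positivity, $g_a(W)=\mathbb P[A=a\mid W]>0$. The law $Q_a(\cdot\mid W)$ of $Y$ given $W$ and $A=a$ is then the law of $Y^{(a)}$ given $W$. All of the above estimands are therefore identified.

## 3 Sharp Bounds over Outcome Scales

### 3.1 The Marginal Variances

A *tail* is an open or closed half-line $U$ with $0<F_0(U)<1$. We attach a number $\lambda_U$ to each upper tail. Lower tails are treated by reflecting the outcome.

Let $L=U^c$, and let $\mathcal B$ consist of the empty set and the lower half-lines contained in $L$. Put

$$
\rho_U=\frac{F_1(U)}{F_0(U)},\qquad \ell_U=\inf_{B\in\mathcal B,\;F_0(B)>0}\frac{F_1(B)}{F_0(B)}.
$$

Let $r_U$ be the nondecreasing isotonic regression of the likelihood ratio $dF_1/dF_0$ on $L$. For categories with control probabilities $p_j>0$ and treated probabilities $q_j$, it is obtained by pooling adjacent violators among the ratios $q_j/p_j$, $j\in L$, with weights $p_j$ (Barlow et al., 1972). For arbitrary laws, let $L_c$ be the largest minimizer of $F_1(B)-cF_0(B)$ over $B\in\mathcal B$, and set

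$$
r_U(y)=\inf\{c\ge\ell_U:y\in L_c\}\in[\ell_U,\infty].
$$

Finally, define

$$
J_U(\lambda)=\frac1\lambda+\int_L\frac{dF_0}{r_U-\lambda},\qquad
\lambda_U=\sup\big\{\lambda\in(\rho_U,\ell_U):(\lambda-\rho_U)J_U(\lambda)\le F_0(U)\big\},\tag{1}
$$

with $\lambda_U=\rho_U$ if this set is empty. The function $(\lambda-\rho_U)J_U(\lambda)$ increases on $(\rho_U,\ell_U)$, so $\lambda_U$ can be found by bisection.

**Theorem 1. Sharp Bound:** *For any nondegenerate laws $F_0$ and $F_1$,*

$$
\underline\Lambda=\inf_U\lambda_U,
$$

*where $U$ ranges over upper and lower tails.*

The proof also identifies the least favorable scales. Suppose that the infimum is attained at an upper tail $U$, and that $\lambda_U\in(\rho_U,\ell_U)$. Then $\underline\Lambda$ is attained by

$$
h(y)=\frac1{\lambda_U-r_U(y)}\quad(y\notin U),\qquad h(y)=\frac1{\lambda_U-\rho_U}\quad(y\in U).\tag{2}
$$

This scale merges one tail into a single value and scores the remaining outcomes by a transformation of the isotonic likelihood ratio.

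With $K$ categories there are at most $2(K-1)$ tails, and each isotonic regression takes $O(K)$ operations. Whether the treated arm is at least as variable on every scale can thus be decided in $O(K^2)$ arithmetic operations.

Outcomes with atoms can have $\underline\Lambda>1$, as Sections 5 and 6 show. Continuous outcomes face an elementary obstruction: a cut at the control median gives the control arm the largest variance that a binary variable can have.

**Proposition 2.** *Consider the nonparametric model in which both potential outcomes have continuous, strictly increasing distribution functions. Let $H$ be the hypothesis that $\Lambda(h)=1$ for some smooth, strictly increasing scale. Then $H$ holds whenever the two medians differ. Moreover, for every $n$, a level-$\alpha$ test of $H$ has power at most $\alpha$ throughout the model.*

Without covariates, $H$ is exactly second-moment homogeneity on some such scale.

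### 3.2 The Residual Variances

Covariates change this conclusion, even when they do not modify the effect on the recorded scale. Consider independent variables $W\sim N(0,v)$, $\epsilon\sim N(0,\sigma^2)$ and $Z\sim N(0,\tau^2)$, with $v\ge0$ and $\sigma,\tau>0$, and let

$$
Y^{(0)}=W+\epsilon,\qquad Y^{(1)}=Y^{(0)}+\gamma+Z.\tag{3}
$$

The modifier $Z$ is unmeasured, and the CATE is the constant $\gamma$. The outcome variances are $\omega_0^2=v+\sigma^2$ and $\omega_1^2=\omega_0^2+\tau^2$. Let $R_a^2=v/\omega_a^2$ be the proportion explained by $W$, and put $\theta_a=\arccos(R_a^2)$.

**Theorem 2. Prognostic Covariates:** *Under (3),*

$$
\underline\Lambda_W=\kappa_W=\inf_{t\in\mathbb R}\;
\frac{\int_0^{\theta_1}\exp\big\{-(t-\gamma)^2/[\omega_1^2(1+\cos\varphi)]\big\}\,d\varphi}
{\int_0^{\theta_0}\exp\big\{-t^2/[\omega_0^2(1+\cos\varphi)]\big\}\,d\varphi}.
$$

*In particular,*

$$
\frac{\theta_1}{\theta_0}\,e^{-\gamma^2/\tau^2}\le\underline\Lambda_W\le\frac{\theta_1}{\theta_0}\,e^{-\gamma^2/(2\omega_1^2)},
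$$

*and $\underline\Lambda_W=\arccos(R_1^2)/\arccos(R_0^2)$ when $\gamma=0$.*

Any prognostic value at all gives $\theta_1>\theta_0$. Suppose then that $0<\gamma^2<\tau^2\log(\theta_1/\theta_0)$. The CATE shows no heterogeneity, and by Proposition 2 a change of scale erases the marginal differential variance. Yet the residual variances refute homogeneity on every strictly increasing scale.

Outside this model, dichotomizations need not be least favorable. The next result determines how far off they can be.

**Theorem 3. Dichotomization:** *If $S$ takes $d$ values, then*

$$
\frac{\kappa_S}{2d}\le\underline\Lambda_S\le\kappa_S.
$$

*For every $d\ge1$, the constant $2d$ cannot be reduced.*

The constant does not depend on the number of outcome categories. In the marginal case, a variance ratio of at least $\kappa$ at every cut guarantees a ratio of at least $\kappa/2$ on every scale.

Unless $\mathrm P=\mathrm{NP}$, Theorem 1 has no equally tractable extension to arbitrary strata.

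**Proposition 3.** *Given a finite table of rational stratum and outcome probabilities, deciding whether $\underline\Lambda_S\ge1$ is coNP-hard.*

## 4 Inference in a Nonparametric Model

### 4.1 Estimators

Let $S$ take finitely many values, with probabilities $\pi_s>0$. Suppose that the outcomes lie in $[y_-,y_+]$, and that in some stratum $Y^{(0)}$ takes each endpoint with positive probability. This covers ordinal outcomes. It also covers continuous outcomes after winsorization, which amounts to considering the scales that are constant beyond two chosen limits.

By affine invariance, we may restrict attention to the class $\mathcal H$ of nondecreasing functions on $[y_-,y_+]$ with $h(y_-)=0$ and $h(y_+)=1$.

Let $g_{n,a}$ estimate $g_a$, and let the conditional distribution $Q_{n,a}$ on $[y_-,y_+]$ estimate $Q_a$. Both are cross-fitted over a fixed number of equal folds. Write $Qf(W)=\int f\,dQ(\cdot\mid W)$, let $P_n$ denote the empirical mean, and put

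$$
\phi_{n,a}(f)=\frac{I(A=a)}{g_{n,a}(W)}\{f(Y)-Q_{n,a}f(W)\}+Q_{n,a}f(W).
$$

Define

$$
V_{n,a}(h)=P_n\phi_{n,a}(h^2)-\sum_s\frac{\{P_n[I(S=s)\phi_{n,a}(h)]\}^2}{P_nI(S=s)},\qquad
\Lambda_n(h)=\frac{V_{n,1}(h)}{V_{n,0}(h)}.
$$

For constant $S$, this is a cross-fitted one-step estimator of the kind proposed by Boileau et al. (2025), applied to $h(Y)$. Our estimator is $\underline\Lambda_n=\inf_{\mathcal H}\Lambda_n$. Let $h_n\in\mathcal H$ attain this infimum up to $o_P(n^{-1/2})$.

For an ordinal outcome with positive cell probabilities and constant $S$, the estimated cell probabilities sum to one and, when consistent, are positive with probability tending to one. Theorem 1 then computes $\underline\Lambda_n$.

### 4.2 Asymptotic Properties

Write $\|Q-Q'\|=\sup_U\|Q(U\mid W)-Q'(U\mid W)\|_2$, where $U$ ranges over half-lines. Let $\tilde Q_a$ be a fixed, possibly misspecified, conditional distribution. Let $\phi_a$ be $\phi_{n,a}$ with $(g_a,\tilde Q_a)$ in place of the estimators. With $m_{a,h}(S)=\mathbb E[h(Y^{(a)})\mid S]$, define

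$$
D_{a,h}=\phi_a(h^2)-2m_{a,h}(S)\phi_a(h)+m_{a,h}(S)^2-V_a(h;S),\qquad
D_h=\frac{D_{1,h}-\Lambda_S(h)D_{0,h}}{V_0(h;S)}.
$$

Let $\varsigma(h)^2=\mathbb E[D_h^2]$, and let $\varsigma_n(h)^2$ be the empirical mean square of the plug-in estimate of $D_h$. Let $\mathcal H^\star$ be the set of minimizers of $\Lambda_S$ in $\mathcal H$.

**Theorem 4. Double Robustness and Root-$n$ Inference:** *Suppose that $g_a,g_{n,a}\ge c>0$ for $a\in\{0,1\}$. Then $\mathcal H^\star$ is nonempty, and $\underline\Lambda_n$ is consistent if, in each arm, $\|g_{n,a}-g_a\|_2=o_P(1)$ or $\|Q_{n,a}-Q_a\|=o_P(1)$. If in each arm*

1. *$\|g_{n,a}-g_a\|_2=o_P(1)$ and $\|Q_{n,a}-\tilde Q_a\|=o_P(1)$, and*
2. *$\|g_{n,a}-g_a\|_2\,\|Q_{n,a}-Q_a\|=o_P(n^{-1/2})$,*

*then*

$$
\underline\Lambda_n-\underline\Lambda_S=\inf_{h\in\mathcal H^\star}P_nD_h+o_P(n^{-1/2})=O_P(n^{-1/2}).
$$

*If also $\varsigma>0$ on $\mathcal H^\star$, then for $0<\alpha\le1/2$,*

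$$
\liminf_{n\to\infty}\mathbb P\big[\underline\Lambda_S\ge\underline\Lambda_n-z_{1-\alpha}\,\varsigma_n(h_n)/\sqrt n\big]\ge1-\alpha.
$$

One may therefore report the usual one-sided Wald bound at the estimated least favorable scale, and reject homogeneity on all scales in $\mathcal H$ when it exceeds one. If the minimizer is unique, the estimator is asymptotically linear, with the same influence function as if that scale were known. In a randomized trial analyzed with the known propensity score, the second condition holds under any outcome model.

**Corollary 4.1.** *Suppose that (3) holds with $\underline\Lambda_W>1$, and winsorize the outcome at any $y_-<y_+$. For every finite stratification $S$ with $\mathbb E[\mathbb V[W\mid S]]$ sufficiently small, this test has power tending to one under the conditions of Theorem 4.*

## 5 Numerical Examples

Consider four categories with control probabilities $(0.05,0.05,0.10,0.80)$, and two possible treated distributions.

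| Treated probabilities | Ratios at the three cuts | $\underline\Lambda$ |
|---|---|---|
| $(0.08,0.04,0.64,0.24)$ | $1.55,\ 1.17,\ 1.14$ | $0.838$ |
| $(0.08,0.04,0.48,0.40)$ | $1.55,\ 1.17,\ 1.50$ | $1.015$ |

In both rows, every dichotomization makes the treated arm more variable. Only in the second does this hold on every scale.

The minimizing tail is the top category in both rows. In the first, the other likelihood ratios $(1.6,0.8,6.4)$ are pooled to $(1.2,1.2,6.4)$, and (1) becomes

$$
(\lambda-0.3)\left(\frac1\lambda+\frac{0.1}{1.2-\lambda}+\frac{0.1}{6.4-\lambda}\right)=0.8.
$$

After normalization, the least favorable scores (2) are approximately $(0,0,0.56,1)$.

For a continuous example, take $v=\sigma^2=1$ and $\tau^2=2$ in (3). The residual variance ratio is $3$ on the recorded scale. When $\gamma=0$, its infimum over scales is $\arccos(1/4)/\arccos(1/2)\approx1.26$. The infimum exceeds one whenever $|\gamma|\le0.67$.

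## 6 Truncated Survival Times and the TTM2 Trial

Boileau et al. (2025) analyze survival times truncated at six months. Survivors form a large atom, so Proposition 2 does not apply.

**Proposition 4.** *Let $Y^{(a)}=\min(T^{(a)},t^*)$, where $T^{(a)}$ has a continuous survival function $G_a$, with $G_1=G_0^\beta$ for some $\beta>1$. Write $x_a=G_a(t^*)$ and suppose that $0<x_0<1$. Then the range of $\Lambda(h)$ has endpoints*

$$
\frac{x_1(1-x_1)}{x_0(1-x_0)}\qquad\text{and}\qquad\beta.
$$

*In particular, $\underline\Lambda>1$ exactly when the two arms' average mortality at $t^*$ is below one half.*

In TTM2, 465 of 925 patients assigned to hypothermia and 446 of 925 assigned to normothermia died within six months (Dankiewicz et al., 2021). A proportional hazards model matching these proportions has $\beta\approx1.06$, and its variance ratios range from about $1.001$ to $1.06$. An outcome confined to 180 days has a standard deviation of at most 90 days. The model therefore implies a difference of standard deviations between $0$ and $2.8$ days. The estimate of Boileau et al. (2025) is $0.87$ days.

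This calculation is an illustration and not a re-analysis. It does suggest caution, however. Proportional hazards are compatible with a constant individual effect on $\log\{-\log G_0(T)\}$. A treatment that is homogeneous for the untruncated time can thus have a differential variance on every scale of the truncated time.

## 7 Discussion

We determined the exact range of the marginal relative differential variance over monotone scales, and showed that residual variances can supply scale-free evidence where marginal variances cannot.

Concern about the scale is old. Bartlett (1947) reviewed variance-stabilizing transformations, and Cox (1984) and Ding et al. (2016) discussed effect variation that a transformation removes. Closest in aim are Sun et al. (2013). They argued that variance differences between genotypes should be interpreted only if no monotone transformation eliminates them, and constructed transformations that tend to equalize the variances. Closest in method are Kimeldorf et al. (1992), who used isotonic regression to find the extreme values of two-sample location statistics over increasing scores.

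Other comparisons of dispersion address different questions. Shaked and Shanthikumar (1998) studied an order based on variances of increasing convex transformations. Allison and Foster (2004) compared ordinal distributions by median-preserving spreads, and Kaplan and Zhao (2023) compared latent interquantile ranges. A median-preserving spread does not order variances: $(0.51,0.29,0.20)$ is such a spread of $(0.80,0.01,0.19)$, but has the smaller variance under the scores $(0,0.2,1)$.

To our knowledge, three contributions are new. First, Theorem 1 gives a necessary and sufficient criterion, for arbitrary laws, for a variance ratio bound to hold on every scale. Second, Theorems 2 and 3 quantify the role of covariates, exactly in the Gaussian model and with a sharp constant for finite strata. Third, Theorem 4 extends differential variance inference from one scale to the least favorable one.

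Several of our tools are classical. Equation (1) is an order-restricted relative of the secular equation for a rank-one modification of a diagonal matrix (Golub, 1973). Lemma 1 records standard properties of isotonic regression, and the expansion of an estimated minimum follows the argument of Shapiro (1991).

The results have limitations. The coverage in Theorem 4 is pointwise, and need not be uniform when several scales nearly tie. We have not studied its finite-sample accuracy. Inference for continuous outcomes requires winsorization. Failure to reject does not show that a clinically reasonable scale makes the effect homogeneous, and rejection does not say whether the modifiers are measured or hidden. Exact bounds over scales of limited distortion, and exact algorithms for a fixed number of strata, are left open.

## A Proofs

We repeatedly use Hoeffding's identity, applied conditionally on $S$:

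$$
V_a(h;S)=2\iint_{x<x'}\mathbb E\Big[\mathbb P[h(Y^{(a)})\le x\mid S]\;\mathbb P[h(Y^{(a)})>x'\mid S]\Big]\,dx\,dx'.\tag{4}
$$

### A.1 Proposition 1

*Proof.* Under homogeneity, the two conditional means given $W$ differ by a constant, and the residual variances agree. The total variances therefore agree. The conditional means given $S$ also differ by a constant, so they have equal variances. Subtracting these from the total variances proves the first claim. A strictly increasing $h$ has $V_0(h;S)>0$, which gives the second. ∎

### A.2 Theorem 1

**Lemma 1.** *Fix an upper tail $U$ and write $r=r_U$. The sets $L_c$ exist, and $r$ is nondecreasing and finite $F_0$-almost everywhere on $L$. Moreover:*

*(a) $\int_L f\,dF_1\ge\int_L fr\,dF_0$ for every nonnegative nonincreasing $f$;*

*(b) $\int_L\psi(r)\,dF_1=\int_L\psi(r)\,r\,dF_0$ for every Borel $\psi\ge0$ with $\psi(\infty)=0$.*

*Proof.* The family $\mathcal B$ is totally ordered and closed under monotone limits. Every sequence in it has a monotone subsequence, along which both measures converge to those of the limit. Thus

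$$
m(c)=\min_{B\in\mathcal B}\{F_1(B)-cF_0(B)\}
$$

is attained, and the union $L_c$ of all minimizers is a minimizer.

Suppose that $c<c'$ and $L_{c'}\subsetneq L_c$. The difference $E=L_c\setminus L_{c'}$ satisfies $F_1(E)\le cF_0(E)\le c'F_0(E)$. Then $L_c$ is also a minimizer at $c'$, contradicting maximality. So $L_c$ increases with $c$. By continuity, $\bigcap_{c'>c}L_{c'}$ is a minimizer at $c$. Hence $\{r\le c\}=L_c$ for $c\ge\ell_U$, and $r$ is nondecreasing. Comparing $L_c$ with $L$ gives $F_0(L\setminus L_c)\le1/c$, so $r$ is finite $F_0$-almost everywhere.

The function $m$ is concave and Lipschitz, has supergradient $-F_0(L_c)$, and vanishes at $\ell_U$. For $c\ge\ell_U$, therefore,

$$
m(c)=-\int_L(c-r)_+\,dF_0,\qquad F_1(L_c)=cF_0(L_c)+m(c)=\int_{L_c}r\,dF_0.
$$

The images of $F_1$ and $r\,dF_0$ under $r$ thus agree on $[\ell_U,\infty)$, which is (b).

For (a), take a nonempty $B\in\mathcal B$ and put $c=\sup_B r$. If $c<\infty$, then $\{r<c\}\subseteq B\subseteq\{r\le c\}$, so

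$$
F_1(B)\ge cF_0(B)+m(c)=\int_Br\,dF_0.
$$

If $c=\infty$, then $B\supseteq\{r<\infty\}$, and the same inequality follows from (b). Integrating over the level sets of $f$ proves (a). ∎

*Proof of Theorem 1.* For $\lambda>0$, let $\nu=F_1-\lambda F_0$ and

$$
\mathcal E(h)=\int h^2\,d\nu+\lambda\Big(\int h\,dF_0\Big)^2=\int h^2\,dF_1-\lambda V_0(h).
$$

Then $\mathcal E(h)\ge V_1(h)-\lambda V_0(h)$, with equality when $\int h\,dF_1=0$. For a half-line with $F_0(U)>0$, put $k_U=-\nu(U)/F_0(U)^2$. The inequality in (1) reads $k_UJ_U(\lambda)\le1$.

*Upper bound.* By reflection, it suffices to consider an upper tail $U$. Take $\lambda>\lambda_U$ with $\lambda\ne\ell_U$. Then $\lambda>\rho_U$, so $\nu(U)<0$. We construct a scale with $\mathcal E(h)<0$.

If $\lambda>\ell_U$, some $B\in\mathcal B$ has $\nu(B)<0$. The scale $h=1_U/F_0(U)-1_B/F_0(B)$ has mean zero under $F_0$, and hence $\mathcal E(h)<0$.

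If $\lambda<\ell_U$, write $J=J_U(\lambda)$, so that $k_UJ>1$. Let $h=-1/(r_U-\lambda)$ on $L$ and $h=J/F_0(U)$ on $U$. This function is bounded and nondecreasing, and $\int h\,dF_0=1/\lambda$. Lemma 1(b) gives $\int_Lh^2\,d\nu=J-1/\lambda$. Therefore

$$
\mathcal E(h)=(J-1/\lambda)-k_UJ^2+1/\lambda=J(1-k_UJ)<0.
$$

In either case $V_0(h)>0$ and $\Lambda(h)<\lambda$. Letting $\lambda$ decrease to $\lambda_U$ gives $\underline\Lambda\le\lambda_U$. If $\lambda_U\in(\rho_U,\ell_U)$, the second construction at $\lambda=\lambda_U$ is (2) and has $\mathcal E(h)=0$, so $\Lambda(h)\le\lambda_U$.

*Lower bound.* Let $0<\lambda<\inf_U\lambda_U$, and let $h$ be a scale, centered so that $\int h\,dF_1=0$. We must show that $\mathcal E(h)\ge0$. Write $h=h_+-h_-$ and $b_\pm=\int h_\pm\,dF_0$. Then

$$
\mathcal E(h)=\int h_+^2\,d\nu+\int h_-^2\,d\nu+\lambda(b_+-b_-)^2,\qquad
\int h_\pm^2\,d\nu=\int_0^\infty2x\,\nu(h_\pm>x)\,dx.
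$$

If all these level sets have nonnegative $\nu$-measure, we are done. Otherwise, after reflecting if necessary, the family $\mathcal U$ of sets $\{h>x\}$ with $x>0$ and negative $\nu$-measure is nonempty. In particular, $b_+>0$.

We claim that every $U\in\mathcal U$ satisfies

$$
\int h_-^2\,d\nu+\lambda(b_+-b_-)^2\ge k_Ub_+^2.\tag{5}
$$

If $F_0(U)=1$, then $h_-=0$ almost everywhere under $F_0$ and $k_U\le\lambda$, so (5) holds. Otherwise $U$ is an upper tail with $\rho_U<\lambda<\lambda_U$. It follows that $\lambda<\ell_U$ and $k_UJ_U(\lambda)\le1$. The function $h_-$ is nonincreasing and vanishes on $U$. Lemma 1(a) and the Cauchy–Schwarz inequality give

$$
\int h_-^2\,d\nu\ge\int_Lh_-^2\,(r_U-\lambda)\,dF_0\ge\frac{b_-^2}{J_U(\lambda)-1/\lambda}.
$$

A second application of Cauchy–Schwarz gives

$$
\frac{b_-^2}{J_U(\lambda)-1/\lambda}+\frac{(b_+-b_-)^2}{1/\lambda}\ge\frac{b_+^2}{J_U(\lambda)}\ge k_Ub_+^2,
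$$

which proves (5).

Consequently $k=\sup_{\mathcal U}k_U$ is positive and finite, and (5) holds with $k$ in place of $k_U$. Put $G(x)=F_0(h>x)$. For every $x>0$, we have $\nu(h>x)\ge-kG(x)^2$. Since $G$ is nonincreasing, we also have $xG(x)\le\int_0^xG$. Thus

$$
\int h_+^2\,d\nu\ge-k\int_0^\infty2xG(x)^2\,dx\ge-k\int_0^\infty2G(x)\int_0^xG(x')\,dx'\,dx=-kb_+^2.
$$

Adding this to (5) gives $\mathcal E(h)\ge0$. ∎

### A.3 Proposition 2

*Proof.* Suppose that the medians differ. A cut at the control median has control variance $1/4$ and a smaller treated variance. A cut at the treated median reverses this inequality. By dominated convergence, both strict inequalities persist when the cuts are replaced by steep logistic curves. Some convex combination of the two curves then has $\Lambda(h)=1$.

Now take a distribution in the model with common median $m$. With probability $\eta$, independently of everything else, replace $Y^{(1)}$ by a draw from $N(m+1,1)$. The new distribution is in the model and has unequal medians, so it satisfies $H$. The laws of the two samples differ by at most $n\eta$ in total variation. The original rejection probability is thus at most $\alpha+n\eta$ for every $\eta\in(0,1)$. ∎

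### A.4 Theorem 2

*Proof.* Let $(X,X')$ be two conditionally independent copies of $Y^{(a)}$ given $W$. They have a bivariate normal density $p_a$, with correlation $R_a^2$ and marginal density $f_a$. Put $K_a(x,y)=\mathbb P[X\le x,\,X'>y]$. The cut at $t$ has residual variance $K_a(t,t)$.

*The cuts.* The derivative of the standard bivariate normal distribution function with respect to its correlation is its density (Plackett, 1954). Integrating from $R_a^2$ to one, and writing the correlation as $\cos(u\theta_a)$, gives

$$
K_a(t,t)=\frac{\theta_a}{2\pi}\int_0^1\exp\Big\{-\frac{(t-a\gamma)^2}{c_a(u)}\Big\}\,du,\qquad c_a(u)=\omega_a^2\{1+\cos(u\theta_a)\}.
$$

This proves the formula for $\kappa_W$.

Since $\omega_0<\omega_1$ and $\theta_0\le\theta_1\le\pi/2$, differentiation shows that $c_1-c_0$ is nonincreasing on $[0,1]$. It equals $\tau^2$ at $u=1$. Hence

$$
\frac{(t-\gamma)^2}{c_1(u)}\le\frac{(t-\gamma)^2}{c_0(u)+\tau^2}\le\frac{t^2}{c_0(u)}+\frac{\gamma^2}{\tau^2},
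$$

which gives the lower bound on $\kappa_W$. Taking $t=0$ and using $c_1\le2\omega_1^2$ gives the upper bound.

*All scales.* Put $\lambda=\kappa_W>0$ and $N=K_1-\lambda K_0$. By (4), it suffices to prove that $N\ge0$ on the half-plane $x\le y$. This holds on the diagonal, and $N$ tends to zero at infinity within the half-plane. If $N$ took a negative value there, it would therefore have a local minimum at some $(x,y)$ with $x<y$. We rule this out.

Let $\mathcal C=\{p_1\le\lambda p_0\}$. The two covariance matrices differ by $\tau^2$ times the identity, so $\log(p_1/p_0)$ is convex. Thus $\mathcal C$ is convex, and it is symmetric under exchange of coordinates.

The equations $\partial_xN=\partial_yN=0$ say that $p_1-\lambda p_0$ integrates to zero along each of the rays $\{x\}\times(y,\infty)$ and $(-\infty,x)\times\{y\}$. Each ray therefore meets $\mathcal C$. The segment joining two such points contains a point $(x-b,y+b)$ with $b\ge0$. Since $(x,y)$ lies between that point and its reflection, $(x,y)\in\mathcal C$. As $R_1^2\le R_0^2$, it follows that

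$$
e:=R_1^2\,p_1(x,y)-\lambda R_0^2\,p_0(x,y)\le0.
$$

Next, $\partial_xK_a=f_a(x)\mathbb P[X'>y\mid X=x]$ and $\partial_yK_a=-f_a(y)\mathbb P[X\le x\mid X'=y]$. The conditional laws are normal, with constant variance and a mean of slope $R_a^2$. Differentiating again gives

$$
\partial_x^2K_a=(\log f_a)'(x)\,\partial_xK_a+R_a^2p_a,\qquad
\partial_y^2K_a=(\log f_a)'(y)\,\partial_yK_a+R_a^2p_a.
$$

At the minimum, put $\xi=\partial_xK_1=\lambda\partial_xK_0>0$ and $\zeta=-\partial_yK_1=-\lambda\partial_yK_0>0$. The function $\psi=\{\log(f_1/f_0)\}'$ is strictly increasing because $\omega_1>\omega_0$. Therefore

$$
\zeta\,\partial_x^2N+\xi\,\partial_y^2N=\xi\zeta\{\psi(x)-\psi(y)\}+(\xi+\zeta)e<0.
$$

Both second derivatives are nonnegative at a local minimum, a contradiction. ∎

### A.5 Theorem 3

*Proof.* For a bounded function $w\ge0$ with bounded support, define

$$
\mathcal Q(w)=\iint\min\{w(x),w(x')\}\,dx\,dx'=\int_0^\infty|\{w>z\}|^2\,dz,
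$$

where $|\cdot|$ is Lebesgue measure.

Let $X$ be bounded, with distribution function $G$ and quantile function $q$, and let $w=G(1-G)$. We first show that

$$
\mathbb V[X]\le\mathcal Q(w)\le2\,\mathbb V[X].\tag{6}
$$

For $x<x'$, we have $G(x)\{1-G(x')\}\le\min\{w(x),w(x')\}$, so the first inequality follows from (4). For $0<u<1/2$, the set $\{w>u(1-u)\}$ lies in $[q(u),q(1-u)]$. Substituting $z=u(1-u)$ gives

$$
\mathcal Q(w)\le\int_0^{1/2}\{q(1-u)-q(u)\}^2\,du\le2\int_0^1\{q(u)-\mathbb E[X]\}^2\,du,
$$

which is the second.

Now fix a scale $h$. Put $w_{as}(x)=\mathbb P[S=s]\,\mathbb V[I(h(Y^{(a)})>x)\mid S=s]$ and $w_a=\sum_sw_{as}$. By definition, $w_1\ge\kappa_Sw_0$. Where $w_1>0$, let $\eta_s=w_{1s}/w_1\in[0,1]$, and set $\eta_s=0$ elsewhere. By Cauchy–Schwarz,

$$
\begin{aligned}
\mathcal Q(w_1)&=\int_0^\infty\Big(\sum_s\int_{\{w_1>z\}}\eta_s\Big)^2dz\\
&\le d\sum_s\iint\eta_s(x)\eta_s(x')\min\{w_1(x),w_1(x')\}\,dx\,dx'\;\le\; d\sum_s\mathcal Q(w_{1s}).
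\end{aligned}
$$

The functional $\mathcal Q$ is monotone, positively homogeneous and superadditive. Applying (6) in each stratum yields

$$
\kappa_SV_0(h;S)\le\kappa_S\mathcal Q(w_0)\le\mathcal Q(w_1)\le d\sum_s\mathcal Q(w_{1s})\le2d\,V_1(h;S).
$$

For sharpness, let $S$ be uniform on $\{1,\dots,d\}$. Given $S=s$, let $Y^{(1)}$ take the values $2s-2,\ 2s-1,\ 2s$ with probabilities $\eta,\ 1-2\eta,\ \eta$. Independently of $S$, let $Y^{(0)}$ equal $2d$ with probability $\delta$ and zero otherwise. Every nontrivial cut splits exactly one treated stratum. Hence

$$
\kappa_S=\frac{\eta(1-\eta)}{d\,\delta(1-\delta)},\qquad
\Lambda_S(\mathrm{id})=\frac{2\eta}{4d^2\delta(1-\delta)}=\frac{\kappa_S}{2d(1-\eta)}.
$$

Let $\eta$ tend to zero. ∎

### A.6 Proposition 3

*Proof.* Deciding whether a symmetric integer $k\times k$ matrix $C$ satisfies $x^\top Cx\ge0$ for all $x\ge0$ is coNP-complete (Murty and Kabadi, 1987).

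Take outcomes in $\{0,\dots,k\}$. Identify a scale with its scores $0=h_0\le\dots\le h_k$, or equivalently with its increments $x_j=h_j-h_{j-1}\ge0$. The identity $2h_ih_j=(h_i-h_0)^2+(h_j-h_0)^2-(h_i-h_j)^2$ gives, in polynomial time, rational numbers $c_{ij}$ such that

$$
x^\top Cx=\sum_{0\le i<j\le k}c_{ij}(h_j-h_i)^2.
$$

Create a stratum of weight $|c_{ij}|$ for each nonzero coefficient. If $c_{ij}>0$, let $Y^{(1)}$ be uniform on $\{i,j\}$ and $Y^{(0)}$ constant in that stratum. If $c_{ij}<0$, exchange the arms. Add a stratum of weight one in which both outcomes are uniform on $\{0,k\}$, and divide the weights by their sum $M$.

Then $V_0(h;S)>0$ for every $x\ne0$, and $V_1(h;S)-V_0(h;S)=x^\top Cx/(4M)$. So $\underline\Lambda_S\ge1$ exactly when $C$ is copositive. ∎

### A.7 Theorem 4

*Proof.* Outer probability is understood where needed.

*Compactness.* Let $s$ be a stratum in which $Y^{(0)}$ has endpoint probabilities $p_-,p_+>0$. Then $V_0(h;S)\ge\pi_sp_-p_+$ on $\mathcal H$. By Helly's selection theorem, every sequence in $\mathcal H$ has a subsequence converging pointwise to a member of $\mathcal H$. Along it, $\Lambda_S(h)$ converges, and $D_h$ converges in $L_2$, by dominated convergence. Thus $\mathcal H^\star$ is nonempty, $\varsigma$ attains its minimum over $\mathcal H^\star$ at some $h^\star$, and

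$$
\Lambda_S(h_j)\to\underline\Lambda_S\quad\Longrightarrow\quad\inf_{h\in\mathcal H^\star}\|D_{h_j}-D_h\|_2\to0.\tag{7}
$$

*Half-lines.* Fix a fold and condition on the data outside it. For $U$ an upper half-line or the whole line, put $e_U=I(S=s)\{\phi_{n,a}(1_U)-\phi_a(1_U)\}$. Then

$$
|\mathbb E[e_U]|=\Big|\mathbb E\Big[I(S=s)\frac{g_a-g_{n,a}}{g_{n,a}}\,(Q_a-Q_{n,a})(U\mid W)\Big]\Big|\le c^{-1}\|g_{n,a}-g_a\|_2\,\|Q_{n,a}-Q_a\|.\tag{8}
$$

The function $e_U$ is a combination of $1_U(Y)$, $Q_{n,a}(U\mid W)$ and $\tilde Q_a(U\mid W)$, with bounded coefficient functions that do not depend on $U$. Each of these three families is totally ordered and $[0,1]$-valued. Grouping its members by expectation, in intervals of length $\varepsilon^2$, gives $O(\varepsilon^{-2})$ brackets of $L_2$ size $\varepsilon$. Hence $\{e_U\}$, $\{e_U^2\}$ and $\{I(S=s)\phi_a(1_U)\}$ have bracketing numbers $O(\varepsilon^{-6})$, with constants depending only on $c$.

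For a class bounded by $M$, with $L_2$ norms below $\delta$ and bracketing integral $\mathcal J(\delta)$, the expected supremum of the empirical process is at most a constant times

$$
\mathcal J(\delta)\big\{1+M\mathcal J(\delta)/(\delta^2\sqrt n)\big\}
$$

(van der Vaart, 1998, Lemma 19.36). The centered fold averages of our three classes are therefore uniformly $O_P(n^{-1/2})$. Under condition 1, $\sup_U\|e_U\|_2=o_P(1)$. Letting $n\to\infty$ and then $\delta\to0$ improves the bound for $\{e_U\}$ to $o_P(n^{-1/2})$.

Summing over folds and using (8), we obtain $\sup_U|P_ne_U|=o_P(1)$ when either nuisance estimator is consistent. Under conditions 1 and 2, we obtain

$$
\sup_U|P_ne_U|=o_P(n^{-1/2}),\qquad\sup_UP_ne_U^2=o_P(1).
$$

*All scales.* Every $f\in\mathcal H$ equals $\int_0^11_{\{f>x\}}\,dx$, and $h\in\mathcal H$ implies $h^2\in\mathcal H$. By linearity and Jensen's inequality, the preceding bounds on $P_ne_U$, $P_ne_U^2$ and the centered averages of $I(S=s)\phi_a(1_U)$ hold uniformly with $h$ or $h^2$ in place of $1_U$. The estimator $\Lambda_n(h)$ is a smooth function of finitely many such averages, and the limiting denominators are bounded away from zero. This proves uniform consistency, and hence double robustness.

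Under conditions 1 and 2, Taylor expansion gives

$$
\sup_{\mathcal H}|\Lambda_n(h)-\Lambda_S(h)-P_nD_h|=o_P(n^{-1/2}).\tag{9}
$$

The class $\{D_h\}$ lies in a multiple of the closed symmetric convex hull of the Donsker class $\{I(S=s)\phi_a(1_U):a,s,U\}$, with closure under pointwise and $L_2$ limits. It is therefore Donsker (van der Vaart and Wellner, 1996, Theorems 2.10.2 and 2.10.3). It is also bounded, so $\{D_h^2\}$ is Glivenko–Cantelli. Together with the bound on $P_ne_U^2$ and the uniform consistency of the estimated moments, this gives $\sup_{\mathcal H}|\varsigma_n-\varsigma|=o_P(1)$.

*The minimum.* Restricting (9) to $\mathcal H^\star$ gives

$$
\underline\Lambda_n-\underline\Lambda_S\le\inf_{\mathcal H^\star}P_nD_h+o_P(n^{-1/2}).
$$

Uniform consistency implies that $\Lambda_S(h_n)\to\underline\Lambda_S$ in probability. By (9), (7) and the asymptotic equicontinuity of a Donsker class,

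$$
\underline\Lambda_n-\underline\Lambda_S\ge P_nD_{h_n}+o_P(n^{-1/2})\ge\inf_{\mathcal H^\star}P_nD_h+o_P(n^{-1/2}).
$$

This proves the expansion.

Finally, (7) implies that $\varsigma_n(h_n)\ge\varsigma(h^\star)-o_P(1)$. Noncoverage therefore requires $\sqrt n\,P_nD_{h^\star}>z_{1-\alpha}\varsigma(h^\star)+o_P(1)$. By the central limit theorem, the probability of this event tends to $\alpha$. ∎

### A.8 Corollary 4.1

*Proof.* Extend $h\in\mathcal H$ by constants outside $[y_-,y_+]$. Differentiating the normal density shows that $w\mapsto\mathbb E[h(Y^{(a)})\mid W=w]$ is $\sigma^{-1}$-Lipschitz. Hence

$$
0\le V_a(h;S)-V_a(h;W)\le\sigma^{-2}\,\mathbb E[\mathbb V[W\mid S]].
$$

Also $V_0(h;W)\ge K_0(y_-,y_+)>0$, with $K_0$ as in Section A.4. Thus $\Lambda_S$ converges to $\Lambda_W$ uniformly on $\mathcal H$ as $\mathbb E[\mathbb V[W\mid S]]\to0$, and eventually $\inf_{\mathcal H}\Lambda_S>1$. The confidence bound converges to this infimum in probability. ∎

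### A.9 Proposition 4

*Proof.* The two arms' integrands in (4) vanish together. Where they do not vanish, their ratio is

$$
\frac{1-u^\beta}{1-u}\;(u')^{\beta-1}\qquad\text{for some }x_0\le u'\le u<1.
$$

Both factors are increasing, the first by convexity of $u^\beta$. The ratio therefore lies between its value at $u=u'=x_0$ and its limit $\beta$ at $u=u'=1$. The indicator of survival to $t^*$ attains the lower bound, and cuts with $G_0(t)\uparrow1$ approach the upper bound. The last claim follows from $x_1(1-x_1)-x_0(1-x_0)=(x_0-x_1)(x_0+x_1-1)$ and $x_0>x_1$. ∎
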